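# Misspecified Skip-Gram + Uniform = Exact Vector Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of word-vector arithmetic usually assume that the embedding reproduces the corpus statistics, or replace training by a spectral decomposition. A low-dimensional Skip-Gram model does neither. We prove that its vectors can be *exactly* additive nonetheless, and we identify the word frequencies for which this is guaranteed.

Suppose that an attribute, such as number or gender, affects co-occurrence through a separate factor, while the remaining statistics and the word frequencies are arbitrary. Subsample the $n$ words to uniform frequency. We show that every maximum-likelihood model of dimension at least $C\log^2 n$ whose predictions satisfy a moment condition represents the attribute by an exactly constant offset, however poorly it fits the corpus. For weak attributes this holds at every such local optimum, and it is stable under perturbations of the corpus. An approximate version needs no moment condition.

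We also prove a converse. For a binary attribute, exact additivity fails on some corpus whenever the frequencies make the attribute dependent on the rest of the word. Zipf's law always does.

## 1 Introduction

Differences of word vectors often encode relations, as in "king" − "man" + "woman" = "queen". Gittens et al. (2017) proved that addition is the exact composition operator when the corpus obeys the Skip-Gram model and all words are equally frequent. They also related Skip-Gram to the Sufficient Dimensionality Reduction (SDR) of Globerson and Tishby (2003), whose optimality does not require the model to be true. This leaves open whether optimality produces additivity when the model is false, which is the situation in practice.

Let $V$ be a vocabulary of $n$ words. A *corpus* is a symmetric, strictly positive co-occurrence distribution $P$ on $V\times V$, with word frequencies $p$. We study Skip-Gram with the full softmax and an output bias:

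$$q(w|c)=\frac{\exp(u_c^Tv_w+b_w)}{\sum_{w'}\exp(u_c^Tv_{w'}+b_{w'})},\qquad u_c,v_w\in\mathbb R^d .$$

Maximizing the likelihood is the same as minimizing

$$\mathcal L=\sum_{c,w}\big[q(c,w)-P(c,w)\log q(c,w)\big],\qquad \log q(c,w)=u_c^Tv_w+\beta_c+b_w, \tag{1}$$

because the best $\beta$ gives $q(c,w)=p(c)q(w|c)$. This is the SDR objective. By a *local optimum* we mean any point where the gradient of (1) vanishes and its Hessian is positive semidefinite.

Earlier work mostly takes one of two routes. The first assumes that the relevant statistics have been learned. Arora et al. (2016) use a generative model whose pointwise mutual information (PMI) is nearly of low rank. Ethayarajh et al. (2019) assume exact reconstruction, and Allen and Hospedales (2019) assume that the learned projection approximately respects sums. Jiang et al. (2024) assume matching log-odds or analyze a subproblem of training, and observe experimentally that linearity survives in smaller dimensions.

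The second route takes the vectors to be eigenvectors, which a quadratic approximation of a suitably reweighted loss supports (Karkada et al., 2025). Closest to our setting, Korchinski et al. (2025) derive exact analogies from PMI eigenvectors when co-occurrence is a product over independent attributes; see also Storan et al. (2026). Spectral truncation preserves linear relations between rows automatically. Minimizing (1) need not: like weighted low-rank approximation (Srebro and Jaakkola, 2003), it treats each word in a different metric.

We work with (1) itself. Only one attribute has to factor out, and the rest of the corpus may have full rank. We prove exact additivity at global optima (Theorem 1) and local optima (Theorem 2), an approximate result with no hypothesis on the model (Theorem 3), and a converse (Theorem 4). These give a mechanism for the benefit of subsampling reported by Mikolov et al. (2013). Under a perfect fit, frequencies have no effect on these analogies. Under an imperfect fit, they determine whether the fitting error enters the offsets.

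Two techniques are borrowed. Summing second-order conditions over coordinates, and using such conditions to force an exact solution, comes from work on synchronization (Mei et al., 2017; McRae and Boumal, 2024). Telescoping the optimal loss over model sizes is used by Błasiok et al. (2024).

The results have limits. Theorems 1 and 2 assume a moment bound on the trained model, which can be checked after training but which we do not derive for general corpora. Our constants are too large for numerical guarantees at practical dimensions. We do not treat negative sampling.

## 2 Additivity of trained Skip-Gram vectors

Write each word as a *stem* and an *attribute value*, so that $V=X\times S$, $c=(x,s)$ and $w=(y,t)$. The context vectors are *additive* if $u_{(x,s)}=u'_x+u''_s$, and likewise for the target vectors. We use one hypothesis on the corpus and one on the model.

**H1.** The corpus is *separable*: for a positive function $f$ and positive symmetric matrices $G,G'$,

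$$P(c,w)=f(c)f(w)\,G(x,y)\,G'(s,t).$$

**H2.** The model is *$K$-regular*: with $\operatorname{pmi}(c,w)=\log\frac{q(c,w)}{p(c)p(w)}$,

$$\max_c\sum_w p(w)e^{2|\operatorname{pmi}(c,w)|}\le K,\qquad \max_w\sum_c p(c)e^{2|\operatorname{pmi}(c,w)|}\le K .$$

H1 allows arbitrary frequencies and an arbitrary $G$. H2 involves the corpus only through $p$, and does not ask $q$ to be close to $P$. Put $B=\max(1,\max|\operatorname{pmi}|)$. For uniform $p$, H2 gives $B\le\max(1,\frac12\log Kn)$.

Subsampling tokens with the windows held fixed rescales the rows and columns of $P$. A suitable choice, computable from $P$ alone, makes $p$ uniform. When $p$ is uniform, or more generally a product on $X\times S$, a separable corpus has the form

$$P(c,w)=P_0(x,y)A(s,t) \tag{2}$$

for symmetric distributions $P_0$ and $A$ (Lemma 4). Let $\pi$ and $a$ be their marginals, and let $\mu=\min A(s,t)$. Let $\alpha$ be $\log A$ with its row and column means under $a$ removed, and let $r=\operatorname{rank}\alpha$.

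**Theorem 1.** *There is a constant $C$, depending only on $A$ and $K$, with the following property. For every corpus of the form (2), every $K$-regular global optimum with $d\ge CB^2$ satisfies*

$$q(c,w)=\bar q(x,y)A(s,t),$$

*where $\bar q$ is an optimal model of dimension $d-r$ for $P_0$. If $q\ne P$, its context and target vectors are exactly additive.*

Thus $d\ge C\log^2n$ suffices after a separable corpus is subsampled to uniform. We exclude $q=P$ from the last statement only because a perfect fit can leave unused, and hence arbitrary, coordinates.

The next two results need a measure of non-additivity. Given $A$ and any model $q$, let $\bar q$ be the marginal of $q$ on pairs of stems, and define

$$Q(c,w)=\frac{q(c,w)}{\bar q(x,y)A(s,t)},\qquad \omega(x,y)=\max_{s,t}\log Q-\min_{s,t}\log Q, \tag{3}$$

$$\Omega^2=\sum_{x,y}\bar q(x,y)\min(\omega(x,y),1)^2 .$$

Now let $P$ be any corpus on $X\times S$, with stem marginal $P_0$. For a positive symmetric distribution $A$, put

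$$\rho=\max_{s,t}\Big|\frac{A(s,t)}{a(s)a(t)}-1\Big|,\qquad \varepsilon^2=\sum_{x,y}\frac{\big(\sum_{s,t}|P(c,w)-P_0(x,y)A(s,t)|\big)^2}{\bar q(x,y)} .$$

Here $\rho$ is the strength of the attribute, and $\varepsilon$ measures the departure from (2).

**Theorem 2.** *Assume $p(s|x)\ge a(s)/2$ for all $x,s$. Let $q$ be a $K$-regular local optimum with $d\ge C(A,K)B^2$, and let $\Lambda=\max(1,\max\omega)$. If $800\rho\Lambda^2\le\mu$, then*

$$\Omega\le 200\Lambda\varepsilon/\mu .$$

*In particular, if (2) holds and $\rho\le\mu/(12800B^2)$, then $q=\bar q\otimes A$, and if $q\neq P$ the vectors are exactly additive.*

Finally, we drop H2 and allow stems that do not inflect. Draw $(x,y)\sim P_0$ and $(s,t)\sim A$ independently, and erase the attribute of each stem that lies in some fixed subset of $X$. In (3), replace $A(s,t)$ by $A_{xy}(s,t)$, the probability of the attribute values that remain visible. It equals $A(s,t)$, $a(s)$, $a(t)$ or $1$.

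**Theorem 3.** *For every such corpus, let $\Omega_d$ be the value of $\Omega$ at any global optimum of dimension $d$. Then*

$$\sum_{d\ge|S|}\Omega_d^2\le\frac{72(|S|+1)}{\mu}\,I(P_0),$$

*where $I(P_0)\le\log n$ is the mutual information between the two stems.*

For fixed $A$, therefore, $\Omega_d^2=O(\log n/D)$ for most $d\le D$.

**Consequences for analogies** The error in the analogy $(x,s):(x,s')::(x',s):(x',s')$ is the vector $z=u_{(x,s)}-u_{(x,s')}-u_{(x',s)}+u_{(x',s')}$. Taking the same alternating sum of $\log Q$ cancels $\bar q$ and $A$. It gives a constant $c_0$ such that

$$|z^Tv_{(y,t)}-c_0|\le\omega(x,y)+\omega(x',y)\quad\text{for all }y,t. \tag{4}$$

So $\omega$ bounds the effect of the analogy error on the model's predictions. If $\omega\equiv0$ and the $v_w$ affinely span $\mathbb R^d$, then $z=0$. With several independent attributes, the theorems apply to each in turn, the others being absorbed into the stem.

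### 2.1 Proofs

Below, $C$ denotes constants depending only on $A$ and $K$, and $\theta=B/\sqrt d$. A *bias term* is a function of the row index plus a function of the column index. The set $\mathcal M_k$ consists of the matrices that have rank at most $k$ up to a bias term. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\mathbb E$ for expectation over $(s,t)\sim A$ with the stems fixed.

Put $\Delta=\log Q$. Since $\mathbb EQ=1$,

$$|\Delta|\le\omega,\qquad e^{-\omega}\le Q\le\min(e^{\omega},1/\mu). \tag{5}$$

Define the Jensen gaps $J_1=1-\mathbb E\,e^{\mathbb E[\Delta|t]}$ and $J_2=1-\mathbb E\,e^{\mathbb E[\Delta|s]}$. Both are functions of $(x,y)$. Each bound we prove for $J_1$ holds for $J_2$ on exchanging contexts and targets.

**Lemma 1.** $\langle\bar q,J_1+J_2\rangle\ge\mu\Omega^2/36$.

*Proof.* By Jensen's inequality $e^{\mathbb E[\Delta|t]}\le\mathbb E[\sqrt Q\,|t]^2$, so $J_1\ge\mathbb E\operatorname{Var}(\sqrt Q\,|t)$. Let $Q$ be largest at $(s,t)$ and smallest at $(s',t')$. Then

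$$J_1\ge\tfrac\mu2\big(\sqrt{Q(s,t)}-\sqrt{Q(s',t)}\big)^2,\qquad J_2\ge\tfrac\mu2\big(\sqrt{Q(s',t)}-\sqrt{Q(s',t')}\big)^2 .$$

As $\max Q\ge1$, the sum is at least $\frac\mu4(1-e^{-\omega/2})^2\ge\frac\mu{36}\min(\omega,1)^2$. □

Let $R=P-q$. Differentiating (1) twice shows that a local optimum is characterized by

$$\langle R,Z\rangle=0,\qquad 2\sum_{c,w}R(c,w)\,\dot u_c^T\dot v_w\le\langle q,Z^2\rangle \tag{6}$$

for all vectors $\dot u_c,\dot v_w$ and all $Z(c,w)=\dot u_c^Tv_w+u_c^T\dot v_w+\text{bias term}$. In particular, both marginals of $q$ equal $p$. The next lemma says that $R$ is small as an operator, even when its entries are not.

**Lemma 2.** *At a local optimum, $|\langle R,f\otimes g\rangle|\le8\theta\|f\|_{L^2(p)}\|g\|_{L^2(p)}$ for all $f,g$. If $q\ne P$, then the $u_c$ and the $v_w$ each affinely span $\mathbb R^d$, and after an affine change of parameters $\|u_c\|^2,\|v_w\|^2\le4\theta d$.*

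*Proof.* Suppose $e^Tv_w$ is constant for some $e\ne0$. Take $\dot u_c=\lambda f(c)e$ and $\dot v_w=g(w)e/\lambda$ in (6), cancel the bias term $\dot u_c^Tv_w$, and let $\lambda\to\infty$. This gives $\langle R,f\otimes g\rangle\le0$ for all $f,g$, so $R=0$. The same applies to the $u_c$. We may therefore assume that both families affinely span.

Center both families under $p$, adjusting the biases. Then $u_c^Tv_w$ is the doubly centered pmi, so $|u_c^Tv_w|\le4B$. By the theorem of John (1948), some linear image of the symmetric convex body $\operatorname{conv}\{\pm v_w\}$ lies between the balls of radii $d^{-1/2}$ and $1$. Apply this map to the $v_w$ and its inverse transpose to the $u_c$. Then $\|v_w\|\le1$ and $\|u_c\|\le4B\sqrt d$, and rescaling gives the stated bounds. These changes preserve $q$ and (6).

Let $f,g$ have norm one. Use $\dot u_c=f(c)e_j$ and $\dot v_w=g(w)e_j$ in (6), and sum over the coordinate vectors $e_j$:

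$$2d\,\langle R,f\otimes g\rangle\le\sum_{c,w}q(c,w)\|f(c)v_w+g(w)u_c\|^2\le16\theta d .$$

Replacing $f$ by $-f$ completes the proof. □

Next we locate the directions that carry the attribute. Take a singular value decomposition $\alpha(s,t)=\sum_{i\le r}\sigma_i\phi_i(s)\psi_i(t)$ in $L^2(a)$. The $\phi_i$ and $\psi_i$ have mean zero. Define

$$g_i=\sum_{x,s}\pi(x)a(s)\phi_i(s)u_{(x,s)},\qquad h_i=\sum_{y,t}\pi(y)a(t)\psi_i(t)v_{(y,t)} .$$

Also put $\kappa=\bar q/(\pi\otimes\pi)$, $\omega_1(x)=\sum_y\pi(y)\omega(x,y)$ and $\omega_2(y)=\sum_x\pi(x)\omega(x,y)$.

**Lemma 3.** *Let $q$ be $K$-regular and $p(s|x)\ge a(s)/2$. Then*

$$u_c^Th_i=\sigma_i\phi_i(s)+\xi_i(c)+\text{const},\qquad g_i^Tv_w=\sigma_i\psi_i(t)+\eta_i(w)+\text{const}, \tag{7}$$

*with $|\xi_i(c)|\le\omega_1(x)$ and $|\eta_i(w)|\le\omega_2(y)$. Moreover, for $j=1,2$ and every $x$,*

$$\omega_j\le C,\qquad\|\omega_j\|_{L^2(\pi)}\le C\Omega,\qquad\sum_y\pi(y)\kappa(x,y)^2\le C .$$

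*Proof.* Set $\eta_i(w)=\sum_{x,s}\pi(x)a(s)\phi_i(s)\Delta((x,s),w)$. Substituting

$$\Delta=u_c^Tv_w+\beta_c+b_w-\log\bar q-\log A$$

gives the second identity in (7). The bound on $\eta_i$ follows from (5) and $\sum_sa(s)|\phi_i(s)|\le1$. The argument for $\xi_i$ is symmetric.

Let $m(x,y)=\max_{s,t}|\operatorname{pmi}(c,w)|$. Then $e^{-m}\le\kappa\le e^m$ and $\omega\le2m+C$. By H2, $\sum_y\pi(y)e^{2m(x,y)}\le C$. This bounds $\omega_1$ and $\sum_y\pi(y)\kappa^2$, and also gives $\sum_y\pi(y)\max(\omega,1)^2/\kappa\le C$. Since $\omega=\min(\omega,1)\max(\omega,1)$, Cauchy–Schwarz yields

$$\omega_1(x)^2\le C\sum_y\pi(y)\kappa(x,y)\min(\omega(x,y),1)^2 .$$

Averaging over $x\sim\pi$ bounds $\|\omega_1\|_{L^2(\pi)}$. The case of $\omega_2$ is symmetric. □

*Proof of Theorem 1.* For a matrix $M$ indexed by stems, let

$$\mathcal F(M)=\sum_{x,y}\big(e^{M}-P_0M\big),\qquad F_k=\inf_{M\in\mathcal M_k}\mathcal F(M).$$

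Put $L_{st}(x,y)=\log q(c,w)-\log A(s,t)$. By (2), $\mathcal L=\mathbb E\,\mathcal F(L_{st})$ up to an additive constant. For every $M\in\mathcal M_{d-r}$, the matrix $e^M\otimes A$ is admissible in (1). Optimality therefore gives $\mathbb E\,\mathcal F(L_{st})\le F_{d-r}$.

Now average over the attribute of the context word:

$$M_t=\mathbb E[L_{st}|t]=\bar u_x^Tv_{(y,t)}+\text{bias term},\qquad\bar u_x=\sum_sA(s|t)u_{(x,s)} .$$

This does not increase the rank, because the target vectors are shared. Since $M_t=\log\bar q+\mathbb E[\Delta|t]$,

$$\langle\bar q,J_1\rangle=\mathbb E\,\mathcal F(L_{st})-\mathbb E\,\mathcal F(M_t)\le\max_t\,[F_{d-r}-\mathcal F(M_t)]. \tag{8}$$

Thus $\Omega^2$ is controlled by the cost of removing $r$ dimensions from $M_t$. We remove them in two ways. By (5),

$$e^{M_t}\le\bar q/\mu,\qquad|e^{M_t}-\bar q|\le C\bar q\min(\omega,1). \tag{9}$$

*Step 1: removing random directions shows that $\Omega^2\le C\theta$.* If $q=P$ then $\Omega=0$. Otherwise use the coordinates of Lemma 2, in which also $\|\bar u_x\|^2\le4\theta d$. Let $e_1,\dots,e_r$ be a uniformly random orthonormal frame, and put

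$$Z(x,y)=\sum_i(\bar u_x^Te_i)(v_{(y,t)}^Te_i).$$

Then $M_t-Z\in\mathcal M_{d-r}$.

The quantity $|Z|$ is at most the average of $2r$ terms $r(z^Te_i)^2$, where $z$ is $\bar u_x$ or $v_{(y,t)}$. The even moments of $z^Te_i$ are at most those of a centered Gaussian of variance $\|z\|^2/d\le4\theta$. For small $\theta$, convexity then bounds the mean of $e^{|Z|}$ by $(1-8r\theta)^{-1/2}\le1+C\theta$. Also

$$\mathcal F(M_t-Z)-\mathcal F(M_t)\le\langle e^{M_t}+P_0,\;e^{|Z|}-1\rangle .$$

Averaging over the frame and using (9) gives $F_{d-r}-\mathcal F(M_t)\le C\theta$. The claim follows from (8) and Lemma 1.

*Step 2: removing the attribute directions shows that $\Omega=0$.* Let $T_{ij}=g_i^Th_j$. By Lemma 3, $|T_{ij}-\sigma_i\delta_{ij}|\le C\Omega$. By Step 1, for small $\theta$ the matrix $T$ is invertible and $\|T^{-1}\|\le C$. The matrix

$$\Pi=\sum_{i,j}h_j(T^{-1})_{ji}\,g_i^T$$

is idempotent of rank $r$, so $I-\Pi$ has rank $d-r$.

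Fix $t$ and let $\bar\xi_j(x)=\sum_sA(s|t)\xi_j(x,s)$. By (7), $\bar u_x^Th_j-\bar\xi_j(x)$ does not depend on $x$, and $g_i^Tv_{(y,t)}-\eta_i(y,t)$ does not depend on $y$. Hence $\bar u_x^T\Pi v_{(y,t)}$ differs by a bias term from

$$Z(x,y)=\sum_{i,j}(T^{-1})_{ji}\,\bar\xi_j(x)\eta_i(y,t).$$

Consequently $M_t-Z\in\mathcal M_{d-r}$. Note that $Z$ is quadratic in the errors $\xi,\eta$.

By Lemma 3, $|Z|\le C\omega_1(x)\omega_2(y)\le C$. By Cauchy–Schwarz in $y$,

$$\langle\bar q,Z^2\rangle\le C\sum_x\pi(x)\omega_1(x)^2\Big(\sum_y\pi(y)\kappa(x,y)^2\Big)^{1/2}\Big(\sum_y\pi(y)\omega_2(y)^4\Big)^{1/2}\le C\Omega^3 .$$

Now expand:

$$\mathcal F(M_t-Z)-\mathcal F(M_t)=\langle P_0-\bar q,Z\rangle+\langle\bar q-e^{M_t},Z\rangle+\langle e^{M_t},e^{-Z}-1+Z\rangle .$$

The first term equals $\langle R,Z\rangle$, which is at most $C\theta\Omega^2$ by Lemmas 2 and 3. By (9) and Cauchy–Schwarz, the second is at most $C\Omega^{5/2}$. The third is at most $C\Omega^3$, since $Z$ is bounded. Combining this with (8), Lemma 1 and Step 1,

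$$\Omega^2\le C(\theta+\Omega^{1/2})\,\Omega^2\le C\theta^{1/4}\,\Omega^2 .$$

For small enough $\theta$, this forces $\Omega=0$.

So $q=\bar q\otimes A$ and $Z=0$. Hence $\log\bar q=M_t$ lies in $\mathcal M_{d-r}$, and $\mathcal F(\log\bar q)\le F_{d-r}$ shows that it is optimal there. If $q\ne P$, additivity follows from (4), its analogue for target vectors, and the spanning statement of Lemma 2. □

*Proof of Theorem 2.* Write $\|\omega\|^2=\langle\bar q,\omega^2\rangle\le\Lambda^2\Omega^2$ and $k(s,t)=A(s,t)/(a(s)a(t))-1$. Let $u^\circ_x=\sum_sa(s)u_{(x,s)}$ and $v^\circ_y=\sum_ta(t)v_{(y,t)}$. Define

$$D(c,w)=\Delta(c,w)-\sum_{s'}a(s')\Delta((x,s'),w),$$

and define $D'$ by centering in $t$ instead. Then $|D|,|D'|\le\omega$, and

$$D=(u_c-u_x^\circ)^Tv_w-\alpha(s,t)+\text{a function of }c. \tag{10}$$

A symmetric formula holds for $D'$. Put $H=\mathbb E[D|t]=\sum_sa(s)k(s,t)D$ and $\bar H=\mathbb ED$. Then $|H|\le\rho\omega$ and $D-H=\Delta-\mathbb E[\Delta|t]$.

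The inequality $z\log(z/z')\ge z-z'$ gives $J_1\le\mathbb E[Q(D-H)]$. Since $\langle P_0\otimes A,D\rangle=\langle P,\bar H\rangle$, we obtain

$$\langle\bar q,J_1\rangle\le\langle q,D-H\rangle=\langle P-P_0\otimes A,D\rangle-\langle q,H-\bar H\rangle-\langle R,D\rangle+\langle R,\bar H\rangle .$$

We bound the four terms in order.

The first is at most $\varepsilon\|\omega\|$, by Cauchy–Schwarz.

The second equals $-\langle\bar q,\mathbb E[(Q-1)H]\rangle$. By (5), $\mathbb E|Q-1|=2\mathbb E(1-Q)_+\le2\omega$. So this term is at most $2\rho\|\omega\|^2$.

For the third, the first condition in (6) says that $R$ annihilates any function of $c$ times an affine function of $v_w$, and symmetrically. Thus (10), (7) and Lemmas 2 and 3 give

$$-\langle R,D\rangle=\langle R,\alpha\rangle=\sum_i\sigma_i^{-1}\langle R,\xi_i\otimes\eta_i\rangle\le C\theta\Omega^2 .$$

For the fourth, $\sum_ta(t)k(s,t)=0$ and (10) give

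$$\bar H=\sum_{s',t'}a(s')a(t')k(s',t')\,(u_{(x,s')}-u_x^\circ)^T(v_{(y,t')}-v_y^\circ)+\text{const}.$$

Fix $s',t'$, and apply (6) with $\dot u_{(x,s)}=u_{(x,s')}-u^\circ_x$ and $\dot v_{(y,t)}=\pm(v_{(y,t')}-v_y^\circ)$. By (10), the bias term can be chosen so that

$$Z(c,w)=D((x,s'),w)\pm D'(c,(y,t')).$$

Then $|Z|\le2\omega$, so $|\sum R(c,w)\,\dot u_c^T\dot v_w|\le2\|\omega\|^2$. Hence $\langle R,\bar H\rangle\le2\rho\|\omega\|^2$.

Adding the same bound for $J_2$ and applying Lemma 1,

$$\tfrac\mu{36}\Omega^2\le2\varepsilon\|\omega\|+8\rho\|\omega\|^2+C\theta\Omega^2 .$$

For small $\theta$ this yields $\mu\Omega^2\le100\varepsilon\Lambda\Omega+400\rho\Lambda^2\Omega^2$, which proves the first claim. Under the hypotheses of the second, $\varepsilon=0$ and $\omega\le2B+\log\frac{1+\rho}{1-\rho}\le4B$. So $\Omega=0$, and additivity follows as before. □

*Proof of Theorem 3.* Put $L_{st}=\log q-\log A_{xy}(s,t)$. Again $\mathcal L=\mathbb E\,\mathcal F(L_{st})$ up to a constant, and $\mathbb EQ=1$. Hence Lemma 1 and the equality in (8) still hold. If $\iota$ is the indicator of the stems that inflect, then up to a bias term

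$$\log A_{xy}(s,t)=\iota(x)\iota(y)\log\frac{A(s,t)}{a(s)a(t)} .$$

This has rank at most $|S|$ as a matrix on words, so optimality gives $\mathbb E\,\mathcal F(L_{st})\le F_{d-|S|}$. For fixed $s,t$ it is a multiple of $\iota\otimes\iota$, so $M_t\in\mathcal M_{d+1}$. Therefore

$$\Omega_d^2\le\tfrac{72}\mu\,(F_{d-|S|}-F_{d+1}).$$

The sequence $F_k$ is nonincreasing, and $F_0-\inf_kF_k=I(P_0)$. In the sum over $d$, each decrement $F_k-F_{k+1}$ occurs at most $|S|+1$ times. □

It remains to justify (2). The first part of the next lemma is the symmetric form of the scaling theorem of Sinkhorn (1964).

**Lemma 4.** *Given a positive symmetric matrix $N$ and a positive distribution $p$, there is exactly one corpus of the form $f(c)f(w)N(c,w)$ with frequencies $p$, and it depends smoothly on $N$. A separable corpus whose frequencies are a product has the form (2).*

*Proof.* The valid choices of $\lambda=\log f$ are the critical points of

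$$\tfrac12\sum_{c,w}N(c,w)e^{\lambda_c+\lambda_w}-\sum_cp(c)\lambda_c .$$

The diagonal terms make this function coercive with positive definite Hessian. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

If $p=\pi\otimes a$, scale $G$ to have marginal $\pi$ and $G'$ to have marginal $a$. Their tensor product is a scaling of $G\otimes G'$ with frequencies $p$, so it equals $P$. □

**Regular optima can fit badly** Take a symmetric distribution $\bar q$ with PMI bounded by $1$, whose logarithm has rank exactly $d-r$ up to bias terms. Split each stem into $N$ equally likely copies, where $N\equiv1\pmod 4$ is prime. Obtain $P_0$ by multiplying the probability of copies $i,j$ by $1+\frac12\chi(i-j)$, where $\chi$ is the Legendre symbol. For the unperturbed model $q=\bar q\otimes A$, both $B$ and $K$ are bounded in terms of $A$. Yet $|P/q-1|=\frac12$ whenever $i\ne j$.

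This model is a local optimum for large $N$. The matrix $\chi(i-j)$ has zero row sums, which gives the first condition in (6). Let $\dot u',\dot v'$ be the parts of $\dot u,\dot v$ with mean zero over copies. As $\chi(i-j)$ has norm $\sqrt N$, the left side of the second condition is $O(N^{-1/2})\|\dot u'\|\|\dot v'\|$, with norms in $L^2(p)$. The two parts contribute to mutually orthogonal components of $Z$, and the vectors affinely span. So the right side is at least $c(\|\dot u'\|^2+\|\dot v'\|^2)$, with $c>0$ independent of $N$.

## 3 Zipf frequencies break exact additivity

Section 2 used uniformity only to make $p$ a product. We now show that this condition is necessary. Throughout, $S=\{+1,-1\}$ and $|X|\ge3$. We first check that Zipf's law violates the condition, however the ranks are assigned to words.

**Lemma 5.** *If the frequencies are proportional to $1^{-\gamma},\dots,n^{-\gamma}$ in some order, with $\gamma>0$, then $p$ is not a product on $X\times S$.*

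*Proof.* Otherwise the ranks split into pairs $(j,mj)$ with a common ratio $m>1$. The pair containing $1$ shows that $m$ is an integer. By Bertrand's postulate there is a prime in $(n/2,n]$. It must be the larger member of its pair, so it equals $m$. Then $m>n/2$, and there is no second pair. □

The obstruction is that the two forms of a stem weigh the other stems differently, and so disagree about what to discard. The next lemma makes this precise. Let $\mathcal H$ be the space of functions on $X$ modulo constants, and let $\operatorname{Cov}_t$ be the covariance form of $p(\cdot|t)$ on $\mathcal H$.

**Lemma 6.** *Suppose $p$ is positive and not a product. Let $A'(t|s)$ be a positive invertible stochastic matrix, and put $\Gamma_s=\sum_tA'(t|s)\operatorname{Cov}_t$. For each $1\le k\le|X|-2$ there are a $k$-dimensional subspace $W\subset\mathcal H$ and $z\notin W$ such that no element of $z+W$ is orthogonal to $W$ under both $\Gamma_+$ and $\Gamma_-$.*

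*Proof.* The off-diagonal entries of $\operatorname{Cov}_t$ are $-p(x|t)p(x'|t)$. If the two covariance forms were proportional, the ratios $\varrho_x=p(x|+)/p(x|-)$ would have $\varrho_x\varrho_{x'}$ constant over $x\ne x'$. As $|X|\ge3$, $\varrho$ would then be constant and $p$ a product. So the two forms are linearly independent, and hence so are the positive definite forms $\Gamma_\pm$.

Choose $z$ that is not an eigenvector of $\Gamma_+^{-1}\Gamma_-$. Then the hyperplanes $\ker\Gamma_+(z,\cdot)$ and $\ker\Gamma_-(z,\cdot)$ are distinct, and have dimension $|X|-2$. Choose $W$ inside the first but not inside the second. The only element of $z+W$ that is $\Gamma_+$-orthogonal to $W$ is $z$, and it is not $\Gamma_-$-orthogonal to $W$. □

The converse covers every dimension from $2$ to $|X|-1$. At $d\geq|X|$, every separable corpus is fitted perfectly.

**Theorem 4.** *Let $p$ be any positive distribution on $X\times S$ that is not a product, for example any Zipf law. Let $G'$ have log odds ratio $\lambda=\log(G'_{++}G'_{--}/G'^{\,2}_{+-})\ne0$. For every $2\le d\le|X|-1$ there is a separable corpus with frequencies $p$ and attribute factor $G'$ such that:*

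1. *Every global optimum has $B\le1+|\lambda|$, but none has additive context vectors.*
2. *If $d$ exceeds a constant depending only on $\lambda$, then after subsampling to uniform frequencies every global optimum has exactly additive vectors.*

*Proof.* Let $P^*$ be the separable corpus with $G\equiv1$ and frequencies $p$. It has the form

$$P^*(c,w)=A'(s,t)p(x|s)p(y|t),$$

where $A'$ is a scaling of $G'$ and hence invertible. Its PMI is at most $|\lambda|$ in absolute value, since $|\log(A'(t|+)/A'(t|-))|\le|\lambda|$.

Apply Lemma 6 with $k=d-1$, and pick functions $f_1,\dots,f_{d-1}$ representing a basis of $W$. Let $P_{\delta,\tau}$ be the separable corpus with frequencies $p$ and

$$\log G(x,y)=\delta\sum_if_i(x)f_i(y)+\tau z(x)z(y).$$

We will choose $\delta>0$ small, and then $\tau>0$ small. Up to a constant,

$$\mathcal L=\sum_{c,w}P\,\varphi(\log q-\log P),\qquad\varphi(\zeta)=e^\zeta-1-\zeta . \tag{11}$$

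This is coercive in $\log q$ and $\mathcal M_d$ is closed, so global optima exist. Since $\log P^*\in\mathcal M_d$, (11) also shows that all of them tend to $P^*$ as $(\delta,\tau)\to0$. This gives $B\le1+|\lambda|$.

The same argument applies to the uniform subsample. There $A$ is determined by $\lambda$, and $B$ and $K$ are bounded in terms of $\lambda$. The logarithm of that corpus has rank $d+1$ up to bias terms, so it is not fitted perfectly. Theorem 1 now gives part 2.

For part 1, call a matrix $Z$ *row-additive* if

$$Z((x,+),w)-Z((x,-),w)-Z((x',+),w)+Z((x',-),w)$$

is independent of $w$ for all $x,x'$. These matrices form a linear space. It contains $\log P_{\delta,\tau}$, and it contains $\log q$ whenever the context vectors are additive.

Fix $\delta>0$. The matrix $\log P_{\delta,0}$ has rank exactly $d$ up to bias terms, so $\mathcal M_d$ is a smooth manifold near it. Its tangent space there is

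$$\mathcal T=\mathcal U\otimes\mathbb R^V+\mathbb R^V\otimes\mathcal U,\qquad\mathcal U=\operatorname{span}\{1,s,f_1(x),\dots,f_{d-1}(x)\},$$

which does not depend on $\delta$. Let $Z_\delta$ be the unique element of $z\otimes z+\mathcal T$ that is orthogonal to $\mathcal T$ in $L^2(P_{\delta,0})$.

Let $q_\tau$ be any global optimum for $P_{\delta,\tau}$. Comparing it with $P_{\delta,0}$ in (11) shows that $(\log P_{\delta,\tau}-\log q_\tau)/\tau$ stays bounded as $\tau\to0$. Every limit point lies in $z\otimes z+\mathcal T$, because $\log q_\tau$ lies on the manifold. It is orthogonal to $\mathcal T$ in $L^2(P_{\delta,0})$, because $P_{\delta,\tau}-q_\tau$ annihilates the tangent space at $\log q_\tau$. Hence

$$\log P_{\delta,\tau}-\log q_\tau=\tau Z_\delta+o(\tau), \tag{12}$$

uniformly over the choice of optimum. It suffices to show that $Z_\delta$ is not row-additive for small $\delta$. By continuity, it is enough to show this for $Z_0$, the element defined in the same way by the weights $P^*$.

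Suppose $Z_0$ were row-additive. Choose $\nu:X\to\mathbb R$ with $\sum\nu=0$, $\sum\nu f_i=0$ for all $i$, and $\sum\nu z=1$. Put

$$\zeta_s(w)=\sum_x\nu(x)Z_0((x,s),w).$$

This combination of rows annihilates $\mathcal U\otimes\mathbb R^V$, so $\zeta_s\in z+\mathcal U$.

Each row $(x,s)$ of $Z_0$ is orthogonal to $\mathcal U$ under the weights $A'(t|s)p(y|t)$, which do not depend on $x$. The same therefore holds for $\zeta_s$. Since $\mathcal U$ contains all functions of the attribute, $\zeta_s(\cdot,t)$ has mean zero under $p(\cdot|t)$ for each $t$.

Row-additivity makes $\zeta_+-\zeta_-$ constant, and hence zero. So there is a single $z'\in z+W$ such that, for both values of $s$,

$$\zeta_s(y,t)=z'(y)-\sum_{y'}p(y'|t)z'(y').$$

Orthogonality to the $f_i$ now reads $\Gamma_+(z',f_i)=\Gamma_-(z',f_i)=0$ for all $i$. This contradicts Lemma 6. □

By (12), the analogy error on these corpora is of the same order $\tau$ as the fitting error. After subsampling, the fit is still imperfect but the analogy error is zero.
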